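# The Worst-Case Price of Closing Thresholds: An Iterated Logarithm Law for Early Classification of Dependent Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Many early classifiers stop once the class posterior leaves an interval that shrinks over time. We determine how much such closing thresholds can lose against the Pareto optimal classifier of the Neyman–Pearson paradigm, in the worst case over arbitrarily dependent series of length $T$. The posterior is exact, and the thresholds may be randomized and tuned to the law of the data. With cost proportional to time, the smallest factor within which they match false positive rate, miss rate and expected cost together is $(1+o(1))\sqrt{\ln\ln T}$. For affine thresholds it is $(1+o(1))\sqrt{(\ln T)/2}$, and with $m$ affine pieces it has order $\sqrt{\ln\ln T+(\ln T)/m}$. Under the worst cost schedule, the first factor becomes $(1+o(1))\sqrt{\ln T}$. Thresholds that may reopen lose at most a factor of 2, so monotonicity causes the divergence. The hard examples have error rates tending to zero.

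## 1 Introduction

In early classification of time series (ECTS), a label must be issued while the series is still arriving, and both delay and mistakes are costly. Qiu et al. (2024, 2026) characterize the classifiers that are Pareto optimal for sensitivity, specificity and expected cost. Their rule needs two processes, the class posterior and a recursively defined continuation value. Their 2024 experiments compare it with constant cutoffs on the posterior alone, with mixed results. We ask how much the continuation value can gain over better cutoffs.

The usual refinement lets the cutoffs close in as the deadline approaches. Converging boundaries appear in sequential testing as early as Anderson (1960). For two classes and coefficients of the natural signs, the linear stopping rule of Mori et al. (2018) amounts to affine closing cutoffs on the posterior. Ebihara et al. (2025) learn time-varying boundaries by backward induction, and note that the optimal ones typically taper monotonically.

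Classical support for thresholds depends on the model. The sequential probability ratio test (SPRT) is optimal for i.i.d. observations without a deadline (Wald and Wolfowitz, 1948). It is asymptotically optimal when the log-likelihood ratio obeys a suitable law of large numbers (Lai, 1981; Tartakovsky, 2024). For arbitrary dependence, the closest work is Ma and Tzamos (2023). They stop any nonnegative supermartingale within a factor $e/(e-1)$ of the optimal sum of risk and cost, or a factor 2 without randomization, using a clock that runs at the reciprocal of the current risk. They also point out that classical ski-rental strategies can fail once the risk may rise. Their rules are not closing thresholds, and we know of no earlier sharp bound for that class.

In this study, we give matching upper and lower bounds. Suppose cost is proportional to time and both error rates may grow by a fixed factor $1+\kappa$. The best randomized closing thresholds then need a worst-case cost factor $1+\lambda$ with $\kappa\lambda\sim\ln\ln T$. For affine thresholds, $\kappa\lambda\sim\frac12\ln T$. The lower bounds hold even though the thresholds are chosen with full knowledge of the law.

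The advantage of the Pareto optimal classifier over closing thresholds is therefore unbounded, but it grows very slowly. Affine pieces numbering of order $\ln T/\ln\ln T$ are necessary and sufficient to obtain, up to a constant, the worst-case guarantee of the whole class.

## 2 Sharp Price of Closing Thresholds

Let $X_{1:T}$ be the series and $Y\in\{0,1\}$ its label, with any joint law such that $p_y=\mathbb P(Y=y)>0$. Write $\mu_t=\mathbb E[Y\mid X_{1:t}]$. A rule consists of a stopping time $\tau\le T$ and a decision $\varphi\in\{0,1\}$ made at that time. It pays $C_\tau$, where $0<C_1<\dots<C_T$ are fixed. Only ratios of costs matter below, so we set $C_1=1$ and write $c_t=C_{t+1}-C_t$. The conventional earliness $t/T$ becomes $C_t=t$.

A target $(\alpha,\beta,\gamma)$ is *attainable* if some rule, possibly randomized, satisfies

$$\mathbb E[\varphi\mid Y=0]\le\alpha,\qquad \mathbb E[\varphi\mid Y=1]\ge\beta,\qquad \mathbb E[C_\tau]\le\gamma .$$

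Every point of the Pareto front is such a target. We also use the joint error probabilities $\mathrm{FP}=\mathbb P(\varphi=1,Y=0)$ and $\mathrm{FN}=\mathbb P(\varphi=0,Y=1)$.

A *threshold rule* has real cutoffs $\underline\mu_t,\bar\mu_t$ and stops at

$$\tau=\min\{t:\ \mu_t\le\underline\mu_t\ \text{ or }\ \mu_t\ge\bar\mu_t\ \text{ or }\ t=T\}.$$

It decides negatively if only the lower cutoff is crossed, and positively if only the upper one is. Otherwise it compares $\mu_\tau$ with a fixed terminal cutoff. The rule is *closing* if $\underline\mu_t$ is nondecreasing and $\bar\mu_t$ is nonincreasing.

Denote all closing rules by $\mathcal C_\infty$. A closing rule belongs to $\mathcal C_m$ if $\{1,\dots,T\}$ splits into at most $m$ intervals on each of which both cutoffs are affine in $C_t$. Jumps between intervals are allowed. The truncated SPRT belongs to $\mathcal C_1$.

A *mixture* draws one of finitely many rules independently of the data. We ask it to satisfy

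$$\mathbb E[\varphi\mid Y=0]\le(1+\kappa)\alpha,\quad \mathbb E[1-\varphi\mid Y=1]\le(1+\kappa)(1-\beta),\quad \mathbb E[C_\tau]\le(1+\lambda)\gamma. \tag{2.1}$$

Fix an error floor $\varepsilon>0$. Let $\lambda_m(\kappa)$ be the infimum of those $\lambda\ge0$ with the following property: for every law, and every attainable target with $p_0\alpha\ge\varepsilon$ and $p_1(1-\beta)\ge\varepsilon$, some mixture from $\mathcal C_m$ satisfies (2.1). The mixture may depend on both the law and the target.

The answer is governed by

$$N=\min(C_T,1/\varepsilon),\qquad L=\ln N .$$

We assume that no single observation is too expensive:

$$c_t\le\max\Big\{1,\ \frac{C_t}{(1+\kappa)\ln^3L}\Big\}\quad\text{for all }t<T. \tag{2.2}$$

This always holds for $C_t=t$.

**Theorem 2.1.** *Suppose $1/L\le\kappa\le L$ and (2.2) holds. As $L\to\infty$, uniformly in all other parameters and in $1\le m\le\infty$,*

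$$(1-o(1))\max\Big\{\ln L,\ \frac{L}{27m}\Big\}\ \le\ \kappa\lambda_m(\kappa)\ \le\ (1+o(1))\Big(\ln L+\frac{L}{2m}\Big). \tag{2.3}$$

*The upper bound is sharp at both ends of the range of $m$:*

$$\kappa\lambda_\infty(\kappa)=(1+o(1))\ln L,\qquad \kappa\lambda_1(\kappa)=(1+o(1))\,L/2 .$$

*The lower bounds hold already for balanced classes.*

To treat the three criteria alike, let $\rho_m$ be the infimum of $1+\kappa$ such that (2.1) can be met from $\mathcal C_m$ with $\lambda=\kappa$, for every law and every attainable target with $\alpha>0$ and $\beta<1$.

**Corollary 2.1.** *As $T\to\infty$:*

*i) for $C_t=t$, we have $\rho_\infty\sim\sqrt{\ln\ln T}$ and $\rho_1\sim\sqrt{(\ln T)/2}$, and $\rho_m\asymp\sqrt{\ln\ln T+(\ln T)/m}$ uniformly in $m$;*

*ii) the supremum of $\rho_\infty$ over all increasing cost schedules of length $T$ is $(1+o(1))\sqrt{\ln T}$.*

The lower bounds apply all the more when the sensitivity constraint must hold exactly. In the other direction, take a mixture satisfying (2.1) and replace it, with probability $\kappa/(1+\kappa)$, by a positive decision at time 1. The result has sensitivity at least $\beta$, false positive rate at most $\alpha+\kappa/(1+\kappa)$, and cost at most $(1+\lambda)\gamma$.

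## 3 Near-Optimal Cutoffs via Random Jumps

For error weights $w_0,w_1>0$, the posterior risk

$$R_t=\min\{w_1\mu_t,\ w_0(1-\mu_t)\}$$

is a nonnegative supermartingale. Every rule stopping at a time $\sigma$ has $w_1\mathrm{FN}+w_0\mathrm{FP}\ge\mathbb E[R_\sigma]$, with equality for the Bayes decision.

Our cutoffs combine a random slope with a few heavy-tailed jumps. Take an offset $\omega\ge0$ and a positive nondecreasing sequence $s_{1:T}$ with $s_t\le C_{t+1}+\omega$ for $t<T$. Let $n$ be the number of $t<T$ with $s_t<\min(w_0,w_1)$, and choose $L'>0$ such that

$$\sum_{t\le n}c_t/s_t\le L'. \tag{3.1}$$

**Algorithm 1** Random closing cutoffs, given an integer $m\ge1$ and $\delta\in(0,1)$. All draws are independent.

1. Draw $U_0,\dots,U_{m-1}$ uniformly from $(0,1)$.
2. For $1\le i<m$, draw $V_i$ with $\mathbb P(V_i=t)=c_t/(L's_t)$ for $t\le n$, and $V_i=\infty$ with the remaining probability.
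3. Set $G_i=L'\min\{1/(mU_i),\,1/\delta\}$ and
$$\theta_t=\Big(1+\frac{L'U_0}{m}\Big)s_t+\sum_{i:\,V_i\le t}G_i\,s_{V_i}.$$
4. Use $\underline\mu_t=\theta_t/w_1$, $\bar\mu_t=1-\theta_t/w_0$ and the terminal cutoff $w_0/(w_0+w_1)$.

The rule stops when $R_t\le\theta_t$ or $t=T$, and makes the Bayes decision. It is always closing, and it belongs to $\mathcal C_m$ when $s_t=C_t+\omega$.

**Proposition 3.1.** *Let $\Lambda=2+L'/(2m)+\ln(m/\delta)$. For every law and every stopping time $\sigma\le T$ of the data, the stopping time $\tau$ of Algorithm 1 satisfies*

$$\mathbb E[R_\tau]\le\mathbb E[R_\sigma]+\Lambda\,(\mathbb E[C_\sigma]+\omega),\qquad \mathbb E[C_\tau]\le\mathbb E[C_\sigma]+(1+\delta)\,\mathbb E[R_\sigma].$$

This bound is not asymptotic. A separation argument over the weights turns it into the upper bound of Theorem 2.1. All proofs are in Appendix A.

## 4 Hard Examples

The examples mix two kinds of series. In one, the posterior rises slowly, and a low cutoff wastes time. In the other, it falls just before the label is disclosed, and a high cutoff misses positives. We spread both kinds over all cost scales and bound every deterministic rule on the resulting law, in the manner of Yao (1977).

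Throughout this section $L$ is large, the assumptions of Theorem 2.1 hold, and

$$\delta=\frac1{\ln L},\quad n_0=4L^6,\quad n_1=\frac N{L^4},\quad H=L^2,\quad \ell=\ln\frac{n_1}{n_0}.$$

Thus $\ell\le L$ and $\ell\sim L$.

The *profile* $\theta(\cdot)$ of a closing rule is the positive part of the linear interpolation of the points $(C_t,N\underline\mu_t)$. It is continuous and nondecreasing. A *probe* is a random nondecreasing function $r:[1,n_1]\to[n_0,Hn_1]$, whose law we denote by $\Pi$. Define

$$A(\theta)=\frac1\ell\int_{n_0}^{n_1}\min\Big\{\frac{\theta(x)}x,H\Big\}\frac{dx}x,\qquad W(\theta)=\mathbb E_\Pi\int_1^{n_1}\mathbb 1(\theta<r\text{ on }[1,x])\,\frac{dx}{r(x)} .$$

These will measure extra misses and extra waiting, respectively.

Any monotone sequence $h_t\in(0,1)$ can be made a posterior path. Draw $Y\sim\mathrm{Bernoulli}(h_1)$, and let each later observation either disclose $Y$ or be blank.

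- If $h$ is nondecreasing, disclose only negatives. Leave a negative undisclosed through time $t$ with probability $h_1(1-h_t)/(h_t(1-h_1))$. The series is then undisclosed at $t$ with probability $h_1/h_t$, and on that event $\mu_t=h_t$.
- If $h$ is nonincreasing, exchange the roles of the classes. The series is undisclosed at $t$ with probability $(1-h_1)/(1-h_t)\ge1-h_1$.

Given a probe and $a\in[1/5,L]$, put $u=L^4$ and $v=ua/\kappa\in[L^3/5,L^6]$. The first observation announces one of the following kinds, together with its parameter.

1. **Falling series.** The parameter $D\in[n_0,n_1]$ has sub-probability density $u/(\ell D^2)$. Let $d$ be the first time with $C_d\ge D$, and let $k=\lceil5\ln^2L\rceil$. Use the path $h_t=(L^3D/N)(1-\delta)^{(t-d)^+}$ for $t\le d+k$, and disclose the label at time $d+k+1$.
2. **Rising series.** The parameter $r$ has sub-probability law $v\,\Pi(dr)/r(1)$. Use the path $h_t=r(\min(C_t,n_1))/N$.
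3. **Immediate series.** The label is disclosed at time 1.

The first two kinds each have probability at most $1/4$. The third takes the remaining mass, with labels chosen so that $p_1=1/2$.

**Proposition 4.1** (Reduction)**.** *Let $a,b\in[1/5,L]$. Suppose that a probe satisfies*

$$A(\theta)/a+W(\theta)/b\ge2 \tag{4.1}$$

*for every profile in a class of closing rules. Then the law above has an attainable target, with $p_0\alpha=1/N$ and $p_1(1-\beta)=v/N$, at which any mixture from that class satisfying (2.1) has $\kappa\lambda\ge(1-o(1))\,ab$.*

It remains to construct probes.

**Proposition 4.2.** *For each of the following classes of profiles, there is a probe for which the stated bound holds uniformly over the class.*

*i) All profiles: $W\ge2-o(1)-(1+o(1))A/\ln L$.*

*ii) Profiles for which $\{x:\theta(x)\ge x\}$ has at most $m$ components: $W\ge\dfrac{2\ell}{9(m+1)}\,(2-3A)$.*

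*iii) Convex profiles: $W\ge2-o(1)-2A/L$.*

The intuition for i) is as follows. Waiting on the ray $r(x)=zx$ costs $1/z$ per unit of $\ln x$, so the profile must reach that ray about once in every $z$ units. This is required for all $z$ up to about $L$. A profile that cannot come back down pays for each such visit, and the payments total $\int_1^L dz/z=\ln L$. To obtain the sharp constant, the probe follows its ray only on a sparse random set of blocks, which removes any benefit from spacing the visits evenly.

## 5 Discussion

The results delimit what the continuation value of Qiu et al. (2024) can contribute. With time-proportional cost, it can improve all three criteria over tuned closing thresholds by a common factor of about $\sqrt{\ln\ln T}$, and by no more. Simple curved boundaries do not match this guarantee. Proposition 4.2 iii) gives $\kappa\lambda\ge(1-o(1))L/2$ for convex lower cutoffs. Part ii) gives $(1-o(1))L/(54m)$ for closing lower cutoffs with $m$ pieces that are each convex or concave.

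The analysis has several limits. It assumes an exact posterior and allows mixtures of rules. The hard laws are artificial and have vanishing error rates. For time-proportional cost this last feature is necessary, since a fixed error floor keeps $N$ bounded. The asymptotic formulas should not be read as numerical predictions for short series. Finally, for intermediate $m$ we determine only the order of the price, and the sharp coefficient of $L/m$ remains open.

## A Proofs

*Proof of Proposition 3.1.* We have $\mathbb E[G_i]=(L'/m)(1+\ln(m/\delta))$. Hence, for $t<T$,

$$\mathbb E[\theta_t]\le\Big(1+\frac{L'}{2m}\Big)s_t+\Big(1+\ln\frac m\delta\Big)\sum_{j\le t}c_j\le\Lambda(C_{t+1}+\omega).$$

Optional stopping, given the cutoffs, yields $\mathbb E[R_\tau]\le\mathbb E[R_{\tau\wedge\sigma}]$. On $\{\tau<\sigma\}$ we have $R_\tau\le\theta_\tau\le\theta_{\sigma-1}$. Since $\theta$ is independent of $\sigma$, the first inequality follows.

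For the second, fix the data. For $t<T$, let $\pi_t$ be the probability over the cutoffs that $\tau>t$. It is a function of $R_{1:t}$, and it vanishes if $R_t=0$ or $t>n$. Put $g_t=c_t\pi_t/R_t$, with $0/0=0$. We claim that

$$\sum_{t<T}g_t\le1+\delta. \tag{A.1}$$

Write $z_t=R_t/s_t$. By (3.1), the terms with $z_t>L'/\delta$ contribute at most $\delta$. For $t\le n$ with $0<z_t\le L'/\delta$, define

$$q_t=\mathbb P(V_i=t,\ G_i\ge z_t)=\frac{c_t}{L's_t}\min\Big\{1,\frac{L'}{mz_t}\Big\},$$

using the last expression as the definition when $m=1$. Set $q_t=0$ for all other $t$. Then $\sum_t q_t\le1$.

For each jump $i$, the displayed events are disjoint in $t$, and each forces $\theta_t\ge R_t$. Survival past $t$ also requires $L'U_0/m<z_t$. By independence, every remaining term satisfies

$$g_t\le\frac{c_t}{s_tz_t}\min\Big\{1,\frac{mz_t}{L'}\Big\}\Big(1-\sum_{j\le t}q_j\Big)^{m-1}=mq_t\Big(1-\sum_{j\le t}q_j\Big)^{m-1}.$$

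These terms sum to at most $\int_0^1m(1-x)^{m-1}dx=1$, which proves (A.1).

We now use a reciprocal-risk clock, an idea from Ma and Tzamos (2023). For $y\ge0$, let $\sigma_y$ be the first $t\in[\sigma,T)$ with $\sum_{j=\sigma}^tg_j>y$, or $T$ if there is none. It is a stopping time and $\sigma_y\ge\sigma$. By (A.1) and optional stopping,

$$\mathbb E[(C_\tau-C_\sigma)^+]=\mathbb E\sum_{t=\sigma}^{T-1}g_tR_t\le\int_0^{1+\delta}\mathbb E[R_{\sigma_y}]\,dy\le(1+\delta)\,\mathbb E[R_\sigma].\qquad\square$$

*Proof of Proposition 4.1.* **The target.** Let $\eta=1/((1+\kappa)\ln^3L)$. Since $\eta n_0\ge1$, condition (2.2) gives $C_{d+j}\le D(1+\eta)^{j+1}$ whenever $j\ge 0$ and $d+j\le T$. Moreover,

$$(1+\eta)^{k+2}=1+o\big(1/(1+\kappa)\big),\qquad 2n_1<C_T .$$

Thus $d+k+1\le T$, and the falling series are well defined.

Consider the rule that declares rising series negative at time 1, and otherwise waits for disclosure. It has $\mathrm{FP}=0$ and $\mathrm{FN}=v/N$. Because $\int_{n_0}^{n_1} D\cdot u/(\ell D^2)\,dD=u$, its expected cost is at most

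$$\gamma=1+u(1+\eta)^{k+2}=u\big(1+o(1/(1+\kappa))\big). \tag{A.2}$$

With this $\gamma$, the stated target is attainable.

**Removing the upper cutoff.** Fix a rule $(\tau,\varphi)$ in the class, with profile $\theta$. Let $\tau^\circ$ be the first time at which $\mu_t\le\underline\mu_t$, or $\mu_t\in\{0,1\}$, or $t=T$. The auxiliary rule stops at $\tau^\circ$ and decides positively only if $\mu_{\tau^\circ}=1$. Denote its joint miss probability by $\mathrm{FN}^\circ$, and put $C^\circ=\min(C_{\tau^\circ},n_1)$.

All posterior values lie in $[0,1/2]\cup\{1\}$. The event $E=\{\varphi=1,\ \mu_\tau\le1/2\}$ has probability at most $2\,\mathrm{FP}$. If $\tau<\tau^\circ$, only the upper cutoff was crossed, so $E$ occurs. If $0<\mu_{\tau^\circ}<1$ and $E$ does not occur, then $\tau=\tau^\circ$ and $\varphi=0$. Consequently,

$$\mathrm{FN}\ge\mathrm{FN}^\circ-2\,\mathrm{FP},\qquad \mathbb E[C_\tau]\ge\mathbb E[C^\circ]-2n_1\mathrm{FP}. \tag{A.3}$$

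**Rising series.** The auxiliary rule misses all of their positives, which have total probability $v/N$. Take $x\in[C_t,C_{t+1})$ with $x\le n_1$. The probability that the series is rising and $\tau^\circ>t$ equals

$$\mathbb E_\Pi\Big[\frac v{r(C_t)}\mathbb 1\big(\theta(C_j)<r(C_j)\text{ for all }j\le t\big)\Big]\ge\mathbb E_\Pi\Big[\frac v{r(x)}\mathbb 1(\theta<r\text{ on }[1,x])\Big].$$

Integrating in $x$ shows that these series contribute at least $vW(\theta)$ to $\mathbb E[C^\circ]$.

**Falling series.** Given $D$, let $M_D$ be the probability that the auxiliary rule misses a positive, and let $K_D$ be the mean of $C^\circ$. We claim that

$$\frac{NM_D}D+\frac\kappa b\Big(\frac{K_D}D-1\Big)\ge(1-2\delta)\min\Big\{\frac{\theta(D)}D,H\Big\}-L^{-2}. \tag{A.4}$$

If $\underline\mu_d\ge h_1$, the rule stops by time $d$ and $M_D=h_1$. The left side is then at least $L^3-5L\ge H$.

Otherwise $\tau^\circ>d$, so $K_D\ge D$. Note that $\theta(D)\le N\underline\mu_d^+$ and $h_{d+k}\le D/(NL^2)$. If $\underline\mu_d<h_{d+k}$, the right side of (A.4) is nonpositive. If $\underline\mu_d\ge h_{d+k}$, the path first meets the cutoff at some $t\in(d,d+k]$, and

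$$h_t=(1-\delta)h_{t-1}>(1-\delta)\underline\mu_{t-1}\ge(1-\delta)\underline\mu_d .$$

The series is undisclosed at that time with probability at least $1-h_1\ge1-\delta$. Hence $M_D\ge(1-2\delta)\theta(D)/N$, which proves (A.4).

**Combining the bounds.** Integrate (A.4) against $dD/(a\ell D)$, use $\kappa/a=u/v$, and add the contribution of the rising series. By (4.1),

$$\frac{N\,\mathrm{FN}^\circ-v}{ua}+\frac{\mathbb E[C^\circ]-u}{vb}\ge(1-2\delta)\frac{A(\theta)}a+\frac{W(\theta)}b-\frac5{L^2}\ge2-o(1).$$

With (A.3), this gives

$$\frac{N\,\mathrm{FN}-v}{ua}+\frac{\mathbb E[C_\tau]-u}{vb}\ge2-o(1)-O(L^{-4})\,N\,\mathrm{FP}.$$

The inequality is uniform over the class and affine in the three criteria, so it holds for mixtures too.

Under (2.1), we have $N\,\mathrm{FP}\le1+\kappa\le2L$, and the first fraction is at most $\kappa v/(ua)=1$. Therefore

$$\mathbb E[C_\tau]\ge u+(1-o(1))vb=u\big(1+(1-o(1))\,ab/\kappa\big).$$

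Since $ab\ge1/25$, comparison with (A.2) completes the proof. $\square$

**Lemma A.1** (Random thinning)**.** *Among $J$ ordered blocks, a fraction $f$ are bad and the rest are good. Choose a starting block uniformly. Select it and each later block independently with probability $\delta\in(0,1)$. Let $K$ count the selected blocks preceding the first selected bad block, or all selected blocks if none is bad. Then, for every $y\ge0$,*

$$\mathbb E[K]\ge2y(1-f)-\frac{2y^2f}{2-\delta}-\frac{2y^2}{\delta J}.$$

*Proof of Lemma A.1.* Set $\xi_0=0$. Let $\xi_i=\xi_{i-1}+1$ if block $i$ is good, and $\xi_i=(1-\delta)\xi_{i-1}$ if it is bad. Then $\xi_i$ is the sum, over good starting blocks $j\le i$, of the probability that no bad block between $j$ and $i$ is selected. Hence $J\,\mathbb E[K]\ge\sum_{i\text{ good}}\delta\xi_i$.

Consider $\Phi_i=\frac\delta2(\xi_i-2y/\delta)^2$. At a good block, $\Phi_i-\Phi_{i-1}\le\delta\xi_i-2y$. At a bad block,

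$$\Phi_i-\Phi_{i-1}=2\delta y\,\xi_{i-1}-\tfrac12\delta^2(2-\delta)\xi_{i-1}^2\le\frac{2y^2}{2-\delta}.$$

Sum over $i$, and use $\Phi_J\ge0$ and $\Phi_0=2y^2/\delta$. $\square$

*Proof of Proposition 4.2.* **Part i).** Put $J=\lfloor\delta^2\ell\rfloor$ and $x_j=n_0\exp(j/\delta^2)$. The blocks are $I_j=[x_{j-1},x_j/L]$ for $1\le j\le J$. Each has logarithmic length $B=\delta^{-2}-\delta^{-1}$, and $JB\sim L$.

Select blocks as in Lemma A.1. For a level $z\in[\delta^{-3},\delta^2L]$, define

$$r(x)=z\,\min\{x'\ge x:\ x'\text{ lies in a selected block, or }x'=n_1\}.$$

Let $Z_j=\max_{x\in I_j}\theta(x)/x$. Call block $j$ bad if $Z_j\ge z$, and let $f(z)$ be the fraction of bad blocks.

Suppose that $I_j$ is selected and that it and all earlier selected blocks are good. For every $x$ up to the end of $I_j$, monotonicity gives $\theta(x)\le\theta(x')<zx'=r(x)$, where $x'$ attains the minimum above. Such a block contributes $B/z$ to the integral defining $W$. Writing $W_z$ for the value of $W$ at level $z$, Lemma A.1 with $y=z/B$ gives

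$$W_z\ge2-2f(z)-\frac{2zf(z)}{(2-\delta)B}-\frac{2z}{\delta JB}\ge2-O(\delta)-(1+O(\delta))\frac{zf(z)}B .$$

The second step uses $B/\delta\le z\le\delta^2L$.

Now draw $z$ from its interval with density $1/(z\ln(\delta^5L))$. Since $\ln(\delta^5L)\sim\ln L$,

$$W\ge2-o(1)-\frac{1+o(1)}{B\ln L}\int_0^Hf(z)\,dz. \tag{A.5}$$

Let $Z_j$ be attained at $x^*\in I_j$. Then $[x^*,Lx^*]\subset[x_{j-1},x_j]$, and monotonicity gives $\theta(x)\ge Z_jx^*$ on $[x^*,Lx^*]$. Therefore

$$\int_{x_{j-1}}^{x_j}\min\Big\{\frac{\theta(x)}x,H\Big\}\frac{dx}x\ge\min(Z_j,H)\int_{x^*}^{Lx^*}\frac{x^*}{x^2}\,dx=\Big(1-\frac1L\Big)\min(Z_j,H).$$

Summing over $j$,

$$\int_0^Hf(z)\,dz=\frac1J\sum_j\min(Z_j,H)\le\frac{\ell A}{J(1-1/L)}=(1+o(1))BA .$$

Substituting into (A.5) proves i).

**Part ii).** Draw $D\in[n_0,n_1]$ with density $1/(\ell D)$, and take $r(x)=\max(x,D)$. The set $\{x\in[n_0,n_1]:\theta(x)\ge x\}$ has logarithmic measure at most $\ell A$. Its complement in $[n_0,n_1]$ consists of at most $m+1$ intervals, whose logarithmic lengths $\ell_i$ sum to at least $\ell(1-A)^+$.

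If $D\le x$ lie in the same one of these intervals, then $\theta<r$ on $[1,x]$. By the Cauchy–Schwarz inequality,

$$W\ge\frac1{2\ell}\sum_i\ell_i^2\ge\frac{\ell\,((1-A)^+)^2}{2(m+1)}.$$

The tangent inequality $((1-A)^+)^2\ge\frac49(2-3A)$ proves ii).

**Part iii).** Let $D=3Hn_0$. Draw $z\in[0,L]$ with density $2(1+z)/(L^2+2L)$, and take $r(x)=(1+z)\max(x,D)$.

If $\theta(1)>D$, then $\theta(x)/x\ge H$ on $[n_0,3n_0]$. Thus $A\ge H/\ell\ge L$, and the claim is immediate.

Otherwise, convexity gives, for $D\le x'\le x$,

$$\theta(x')\le\theta(1)+\frac{x'}x\theta(x)\le x'\Big(1+\frac{\theta(x)}x\Big).$$

Together with monotonicity below $D$, this shows that $\theta<r$ on $[1,x]$ whenever $x\ge D$ and $z>\theta(x)/x$. Hence

$$W\ge\frac2{L^2+2L}\int_D^{n_1}\Big(L-\frac{\theta(x)}x\Big)^+\frac{dx}x\ge\frac{2\,(L\ln(n_1/D)-\ell A)}{L^2+2L}\ge2-o(1)-\frac{2A}L.\qquad\square$$

*Proof of Theorem 2.1.* **Lower bounds.** The targets of Proposition 4.1 respect the error floor, because $1/N\ge\varepsilon$ and $v\ge1$.

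Proposition 4.2 i) gives (4.1) for $\mathcal C_\infty$, and hence for each subclass, with $a\sim\ln L$ and $b\sim1$. Profiles from $\mathcal C_1$ are convex, so iii) gives (4.1) for that class with $a\sim L/2$ and $b\sim1$.

For a rule in $\mathcal C_m$, the times with $N\underline\mu_t\ge C_t$ form an interval within each piece. After linear interpolation, $\{x:\theta(x)\ge x\}$ therefore has at most $m$ components. If $m\le L$, part ii) gives (4.1) with $a=1/3$ and $b=2\ell/(9(m+1))$, so $ab\ge\ell/(27m)$. If $m>L$, the bound $\ln L$ is already larger. Proposition 4.1 now yields all the lower bounds.

**Upper bound.** The classes are nested, so it suffices to treat $m\le L$. Fix a law and an attainable target respecting the floor. Write $e_1=p_1(1-\beta)$ and $e_0=p_0\alpha$. Let $\sigma$ be the stopping time of a rule attaining the target, with its randomization included in the data.

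Put $\delta=1/\ln L$ and $w_2=\kappa/(1+3\delta)$. For arbitrary $w_0,w_1>0$, set

$$Q=w_1e_1+w_0e_0,\qquad \omega=\delta w_2Q/L,\qquad s_t=C_t+\omega .$$

We first check (3.1) with $L'=(1+2\delta)L$, assuming $n\ge1$. By (2.2), $c_t/s_t\le\max(1/s_t,\delta)\le1$. Thus

$$s_{n+1}\le2s_n<2\min(w_0,w_1)\le Q/\varepsilon,\qquad \frac{s_{n+1}}{s_1}\le\min\Big\{C_T,\frac Q{\varepsilon\omega}\Big\}\le NL^3 .$$

Apply $x\le(1+x)\ln(1+x)$ to $x=c_t/s_t$, and telescope separately over $s_t<1/\delta$ and $s_t\ge1/\delta$. For large $L$,

$$\sum_{t\le n}\frac{c_t}{s_t}\le2\ln\frac2\delta+(1+\delta)(L+3\ln L)\le L'.$$

The resulting $\Lambda$ does not depend on $w_0,w_1$. It satisfies $\Lambda\le(1+o(1))(\ln L+L/(2m))$, and in particular $\Lambda\le L$.

We have $\mathbb E[R_\sigma]\le Q$ and $\mathbb E[C_\sigma]\le\gamma$. By Proposition 3.1, some realization of Algorithm 1 is therefore a rule in $\mathcal C_m$ with

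$$w_1\mathrm{FN}+w_0\mathrm{FP}+w_2\mathbb E[C_\tau]\le(1+\kappa')Q+(w_2+\Lambda)\gamma, \tag{A.6}$$

where $\kappa'=(1+2\delta)w_2<\kappa$.

Let $\mathcal K$ be the convex set of vectors that are coordinatewise at least $(\mathrm{FN},\mathrm{FP},\mathbb E[C_\tau])$ for some mixture from $\mathcal C_m$. We claim that its closure contains

$$\big((1+\kappa')e_1,\ (1+\kappa')e_0,\ (1+\Lambda/w_2)\gamma\big).$$

Otherwise, a nonnegative weight vector strictly separates this point from $\mathcal K$. Increase the weights slightly to make them all positive, and rescale so that the third equals $w_2$. This contradicts (A.6).

Every coordinatewise strictly larger vector thus lies in $\mathcal K$. Since $e_0,e_1>0$ and $\kappa'<\kappa$, we obtain $\lambda_m(\kappa)\le\Lambda/w_2=(1+3\delta)\Lambda/\kappa$. $\square$

*Proof of Corollary 2.1.* For i), every $\varepsilon\le1/T$ gives $L=\ln T$, and every target with positive error levels respects some such floor. An upper bound $\kappa\lambda_m(\kappa)\le\Gamma$ gives $\lambda_m(\kappa)<\kappa$ when $\kappa>\sqrt\Gamma$. A lower bound $\kappa\lambda_m(\kappa)\ge\Gamma$ gives $\lambda_m(\kappa)>\kappa$ when $\kappa<\sqrt\Gamma$. The relevant values of $\kappa$ tend to infinity and lie in $[1/L,L]$, so Theorem 2.1 proves i).

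For the lower bound in ii), take $C_t=(1+(\ln T)^{-4})^{t-1}$ and $\varepsilon=1/C_T$. Then $L\sim T/\ln^4T$, so $\ln L\sim\ln T$. Condition (2.2) holds for $\kappa\le\sqrt{\ln T}$ and large $T$, and the same argument applies.

For the upper bound in ii), take any schedule. Repeat the upper-bound proof of Theorem 2.1 with $L$, $L'$ and $m$ all replaced by $T$. Use $s_t=C_{t+1}+\omega$ for $t<T$, and $s_T=s_{T-1}$. Each $c_t/s_t\le1$, so (3.1) holds without (2.2). The cutoffs are closing, and $\Lambda\sim\ln T$. $\square$

## B Remarks on Thresholds That Reopen

Without monotonicity, the factor in Corollary 2.1 is at most 2. This is the memoryless form of the reciprocal-risk clock of Ma and Tzamos (2023), and we include the argument only for comparison.

Draw independent boundaries $\theta_t=c_t/U_t$, with $U_t$ uniform on $(0,1)$. Given that it is still running at $t<T$, the rule stops there with probability $q_t=\min(1,c_t/R_t)$. Since $q_tR_t\le c_t$, we have $\mathbb E[R_\tau\mathbb 1(\tau<\sigma)]\le\mathbb E[C_\sigma]$.

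Also $c_t\pi_t/R_t\le\pi_{t-1}-\pi_t$, with $\pi_0=1$, so (A.1) holds with right side 1. The proof of Proposition 3.1 then gives

$$\mathbb E[R_\tau+C_\tau]\le2\,\mathbb E[R_\sigma+C_\sigma]$$

for all error weights. The separation argument above yields, for any factor larger than 2 and any attainable target with positive error levels, a mixture of threshold rules meeting all three criteria within that factor.
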